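# READING THE $L_1$ ERROR OFF A SECOND KERNEL ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_{nh}$ and $g_{nh}$ be kernel estimates of a density $f$ on the real line, with the same $n$ observations, the same smoothing factor $h$, and kernels $K\ge0$ and $L$. We ask whether $\int|f_{nh}-g_{nh}|$ can reproduce the unknown error $\int|f_{nh}-f|$ even when $g_{nh}$ is no better than $f_{nh}$. Given $\epsilon$ and $k$, we construct $L$ such that, for $n\ge n_0(K,\epsilon,k)$,

$$\mathbf P\left\{\sup_{h>0}\left|\frac{\int|f_{nh}-g_{nh}|}{\int|f_{nh}-f|}-1\right|>\epsilon\right\}\le\frac1{n^2}$$

for every unimodal $f$ whose second derivative has at most $k$ monotone pieces. Jumps, infinite peaks and arbitrarily heavy tails are allowed. If $L$ varies slowly with $n$, the supremum tends to zero almost surely for every density with a piecewise monotone second derivative, unimodal or not, and the double kernel method is asymptotically optimal with constant one. The uniform result fails for all bounded compactly supported $L$ if monotonicity is asked of the first derivative instead of the second.

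**Keywords and phrases.** Density estimation. Double kernel method. Estimation of the error. Asymptotic optimality. Shape constraints.

**Mathematics Subject Classifications:** 62G07, 62G15, 62G20.

**TABLE OF CONTENTS**

1. Introduction
2. Density-free comparison
3. The error curve
4. Limits of the method
5. References

## Section 1: INTRODUCTION

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, write $G_h(x)=G(x/h)/h$, and put

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad g_{nh}(x)=\frac1n\sum_{i=1}^nL_h(x-X_i).$$

This paper compares two random functions of $h$,

$$J_{nh}=\int|f_{nh}-f|,\qquad D_{nh}=\int|f_{nh}-g_{nh}|.$$

We would like to know the first, and we can compute the second. The double kernel method of Devroye (1989) selects a minimizer $H$ of $D_{nh}$. Devroye proved that it is consistent for all densities, and that for suitable pairs of kernels, $\limsup \mathbf EJ_{nH}/\inf_h\mathbf EJ_{nh}\le1+\epsilon$ when $f$ is smooth and has light tails. His argument makes $g_{nh}$ much closer to $f$ than $f_{nh}$ and applies the triangle inequality. He left open what happens for rougher densities, where the argument breaks down. For the uniform density, for example, the bias of every kernel is at least of order $h$.

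But does the second estimate have to be better at all? It would be enough for the difference $f_{nh}-g_{nh}$ to *imitate* the error $f_{nh}-f$. We show that this can be arranged at all smoothing factors at once.

Throughout, $K$ is a symmetric density of bounded variation that vanishes off $[-1,1]$. For an even integer $m\ge8$, define a set of $m$ *teeth*, a *comb* $S$, and a kernel $L$ by

$$\Theta=\{\pm2^j:4\le j\le m/2+3\},\qquad S(x)=\sum_{t\in\Theta}K\big(m(x-t)\big),\qquad L=K+S-K*S. \tag{1}$$

The form $K+S-K*S$ comes from Example 3 of Devroye (1989), and $S=K$ gives the twicing kernel of Stuetzle and Mittal (1979). What is new is the choice of $S$, which has two effects.

First, $S$ is a rearrangement of $K$, while $K*S$ is uniformly small. The noise in $f_{nh}-g_{nh}$ therefore has nearly the same size as the noise in $f_{nh}$, both where the data are dense and where they are sparse. Second, the mean of $f_{nh}-g_{nh}$ is an average of translates of the bias of $f_{nh}$. It may look nothing like that bias. But because the teeth are lacunary, the translates hardly cancel, and the $L_1$ norm survives.

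We obtain the following results.

A. With a fixed pair $(K,L)$, the whole curve $J_{nh}$ is observed to within a factor $1\pm\epsilon$. The bound is nonasymptotic and uniform over a class defined by shape alone (Theorem E1).

B. With $m$ growing slowly, $J_{nH}/\inf_hJ_{nh}\to1$ for all densities with a piecewise monotone second derivative, and also for smooth light-tailed densities (Theorem E2).

C. The shape condition in A cannot be lowered by one derivative, even with another choice of $L$ (Theorem L1).

For smooth light-tailed densities, the constant one is reached by the plug-in method of Hall and Wand (1988). Berlinet and Devroye (1994) and Devroye (1997) tested the double kernel method experimentally on rougher densities, and Jones (1998) studied its $L_2$ relatives. Without smoothness or tail conditions, the benchmark is the factor 3 of Devroye and Lugosi (1996, 1997), which holds for all densities. On our classes we replace 3 by $1+\epsilon$, and we also obtain the value of the error. Baraud, Halconruy and Maillard (2022) bound $L_1$ risks under shape constraints for other estimates. Hore and Barber (2026) give confidence bounds, valid at all bandwidths, for the distance between two smoothed laws. We know of no earlier estimate of $J_{nh}$ whose relative error is uniformly small over a class like ours.

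The comb is exponentially long in $m$, and we make no claim about moderate sample sizes.

**Conventions.** We write $\|\phi\|=\int|\phi|$, $\hat\phi$ for the Fourier transform, and $|A|$ for Lebesgue measure. The letters $C,c$ denote positive constants that depend on $K$ only. In Sections 2 and 3, $L$ is given by (1), and

$$M=K-L=K*S-S,\qquad T=2^{m/2+4}.$$

Then $S$ is a density, $\|M\|\le2$, $|M|\le C$, and $S$ and $M$ vanish off $[-T,T]$. The function $D_{nh}$ is continuous in $h$, is at most $\|M\|$, and tends to $\|M\|$ at $0$ and $\infty$. So a minimizer exists, and $H$ denotes any measurable one. Replacing $X_i$ by $X_i/h$ reduces any statement about one $h$ to the case $h=1$, in which we drop the subscript $h$.

## Section 2: DENSITY-FREE COMPARISON

**The purpose.** We reduce the comparison of $D_{nh}$ and $J_{nh}$ to a deterministic problem. Define

$$b_h=f*K_h-f,\qquad \ell_h=\|b_h\|-\|S_h*b_h\|\ge0,$$

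$$\omega_h(x)=\int\big(K(y)+|M(y)|\big)\,|f(x-hy)-f(x)|\,dy.$$

Since $\mathbf E(f_{nh}-g_{nh})=S_h*b_h$, the number $\ell_h$ is the amount of bias lost to cancellation.

**Theorem D1.** *For every density $f$, all $n,h,m$, and every Borel set $A$,*

$$|\mathbf ED_{nh}-\mathbf EJ_{nh}|\le \ell_h+2\int_{A^c}|S_h*b_h-b_h|+\frac{C\,\mathbf EJ_{nh}}{m^{1/3}}+C\sqrt{\frac{h+|A|}{nh}}+C\int_{A^c}\min\left(\omega_h,\sqrt{\frac{\omega_h}{nh}}\right).$$

We use two elementary facts about a centered random variable $Y$. By Jensen's inequality, $|a|\le\mathbf E|a+Y|$, and so $\mathbf E|Y|\le2\mathbf E|a+Y|$. In particular, $\|b_h\|\le\mathbf EJ_{nh}$. By Hölder's inequality, if $\mathbf EY^2=v$ and $\mathbf EY^4\le3v^2+Cv$, then

$$\mathbf E|Y|\ge c\min(v,\sqrt v). \tag{2}$$

**Matching the noise.** For a homogeneous Poisson process $\Pi$ of intensity $\lambda\ge0$, put $Z(G)=\sum_{y\in\Pi}G(y)-\lambda\int G$.

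**Lemma D1.** *For all $\lambda\ge 0$ and all real $a$,*

$$\big|\mathbf E|a+Z(M)|-\mathbf E|a+Z(K)|\big|\le Cm^{-1/3}\,\mathbf E|Z(K)|+C\min(|a|,1).$$

PROOF. By (2), $\mathbf E|Z(K)|\ge c\min(\lambda,\sqrt\lambda)$. The density $W=K*S$ is an average of $m$ disjointly supported translates of $K*K_{1/m}$, so $W\le C/m$. We have $Z(M)=Z(W)-Z(S)$. As $S$ and $K$ are equimeasurable, $Z(S)$ is distributed as $Z=Z(K)$.

Assume first that $\lambda\ge m^{-1/3}$. Then

$$\mathbf E|Z(W)|\le C\sqrt{\lambda/m}\le Cm^{-1/3}\min(\lambda,\sqrt\lambda).$$

It remains to bound $\Delta=\big|\mathbf E|a-Z|-\mathbf E|a+Z|\big|$. Clearly $\Delta\le2|a|$. The identity $|y|=\frac2\pi\int_0^\infty(1-\cos ty)t^{-2}dt$ gives

$$\Delta\le\frac4\pi\int_0^\infty|\mathbf E\sin tZ|\,t^{-2}dt.$$

Now $\mathbf Ee^{itZ}=\exp\big(-\lambda\int(1-\cos tK)+i\lambda\int(\sin tK-tK)\big)$. Hence $|\mathbf E\sin tZ|\le C\lambda t^3e^{-c\lambda t^2}$ for $t\le1/\sup K$. Using the bound 1 for larger $t$, we get $\Delta\le C$.

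Assume next that $\lambda<m^{-1/3}$. Both $\mathbf E|Z|$ and $\mathbf E|Z(M)|$ are at most $2\lambda$. The sets $\{K>0\}$ and $\{S>0\}$ have measure at most 2. Restricting to the events that $\Pi$ avoids them, we find

$$\mathbf E|Z|=2\mathbf EZ^-\ge2\lambda e^{-2\lambda},\qquad \mathbf E|Z(M)|=2\mathbf EZ(M)^+\ge2\lambda e^{-2\lambda}\int_{S=0}W\ge2\lambda e^{-2\lambda}\Big(1-\frac Cm\Big).$$

So the left side in the Lemma is at most $2|a|+C\lambda m^{-1/3}$. It is also at most $4\lambda\le4$. $\square$

**Proof of Theorem D1.** Take $h=1$. Replace the sample size by an independent Poisson$(n)$ variable, keeping the factor $1/n$. This changes $\mathbf ED$ and $\mathbf EJ$ by at most $2/\sqrt n$. The two expectations become $\int\mathbf E|S*b+Y_M|$ and $\int\mathbf E|b+Y_K|$, where

$$Y_G(x)=\frac1n\sum_iG(x-X_i)-f*G(x),\qquad G\in\{K,M\}.$$

Since $\int\mathbf EY_G^2=\int G^2/n\le C/n$, we have $\int_A\mathbf E|Y_G|\le C\sqrt{|A|/n}$. Also,

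$$\left|\int_A|S*b|-\int_A|b|\right|\le\ell+\int_{A^c}|S*b-b|.$$

This takes care of the integrals over $A$.

Fix $x\notin A$, and put $\lambda=nf(x)$ and $\rho=\min(\omega(x),\sqrt{\omega(x)/n})$. Construct $\{x-X_i\}$ and $\Pi$ from one planar Poisson process, by projecting the points under the graphs of $y\mapsto nf(x-y)$ and $y\mapsto\lambda$. Then $nY_G(x)-Z(G)$ is a centered sum over the points between the graphs. Its variance and its mean absolute value are both at most $Cn\omega(x)$. Thus $\mathbf E|Y_G(x)-Z(G)/n|\le C\rho$.

Apply Lemma D1 with $a=nb(x)$. As $|b|\le\omega$, we have $\min(|b(x)|,1/n)\le\rho$. Therefore, at $x$,

$$\big|\mathbf E|S*b+Y_M|-\mathbf E|b+Y_K|\big|\le|S*b-b|+Cm^{-1/3}\mathbf E|b+Y_K|+C\rho.$$

Integrate over $A^c$. $\square$

**A uniform lower bound.** Let $N(x)=\int(y-|x|)^+K(y)\,dy$. This function is nonnegative and vanishes off $[-1,1]$. It satisfies $N''=K-\delta_0$, so $\hat N(t)=(1-\hat K(t))/t^2$, and $\hat N>0$ everywhere. Put $Q_h=\sup_x\int_{x-h}^{x+h}f$. The next proof uses the comparison method of Shapiro (1968).

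**Lemma D2.** *Let $h=1$. For every density, $Q^2\le C\|b\|$. For every interval $I$ of length 10 there is a constant $a$ with $\int_I|f-a|\le C\|b\|$.*

PROOF. Wiener's lemma states that if $G\in L_1$ and $1+\hat G$ has no real zero, then $1/(1+\hat G)=1+\hat V$ for some $V\in L_1$. Apply it to $G=N-K$, for which $1+\hat G=(1+t^2)\hat N$. Let $u$ be the convolution of $f$ with $e^{-|x|}/2$. Taking Fourier transforms shows that $u''=u-f=b+V*b$. Hence

$$\sup|u'|\le\|u''\|=\|u-f\|\le C\|b\|.$$

For the second claim, let $a$ be a value of $u$ on $I$. For the first, note that $Q\le2e\sup u$ and $\sup u^2\le2\int u|u'|\le C\|b\|$. $\square$

We need a finite-sample form of the lower bound of Devroye and Penrod (1984).

**Lemma D3.** *For all $f,n,h$, we have $\mathbf EJ_{nh}\ge c\min(1,(nQ_h)^{-1/2})$ and $\mathbf EJ_{nh}\ge cn^{-2/5}$.*

PROOF. Take $h=1$. Lemma D2 gives $\mathbf EJ\ge cQ^2$, so we may assume $Q\le1/2$. Let $\sigma^2(x)$ be the variance of $K(x-X_1)$. By the Cauchy–Schwarz inequality, $(f*K)^2\le Q\,(f*K^2)$. So $\int\sigma^2\ge\frac12\int K^2$, while $\sigma^2\le CQ$. By (2),

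$$\mathbf E|f_{n1}(x)-\mathbf Ef_{n1}(x)|\ge c\,\sigma^2(x)\min(1,(nQ)^{-1/2}).$$

Integration gives the first bound. The second follows from it if $Q\le n^{-1/5}$, and from $\mathbf EJ\ge cQ^2$ otherwise. $\square$

**All smoothing factors at once.** The bounds in Theorem C2 and Lemma O1 of Devroye (1989) depend on $f$ or restrict $h$. The symmetrization of Vapnik and Chervonenkis (1971) removes both features.

**Lemma D4.** *For every density and $n\ge T$, with probability at least $1-n^{-2}$,*

$$\sup_{h>0}\big(|J_{nh}-\mathbf EJ_{nh}|+|D_{nh}-\mathbf ED_{nh}|\big)\le C\sqrt{\frac{\log n}n}.$$

PROOF. Let $F_h$ be $J_{nh}$ or $D_{nh}$, and let $F_h'$ be the same quantity for an independent sample $X_1',\dots,X_n'$. Changing one observation changes $F_h$ by at most $4/n$. McDiarmid's (1989) inequality gives $\mathbf P\{|F_h-\mathbf EF_h|>\tau\}\le2e^{-n\tau^2/8}$. So, for $\tau\ge8/\sqrt n$,

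$$\mathbf P\{\sup_h|F_h-\mathbf EF_h|>\tau\}\le2\,\mathbf P\{\sup_h|F_h-F_h'|>\tau/2\}.$$

Condition on the $2n$ points, called $z_1,\dots,z_{2n}$, and exchange $X_i$ with $X_i'$ according to independent fair coins.

For an integer $r$, let $I_r=[2^r/n^2,\,2^{r+3}n]$. Call the block $[2^r,2^{r+1})$ *active* if some $|z_i-z_j|$ lies in $I_r$, or if $\int_{|y-z_i|\in I_r}f(y)\,dy>n^{-2}$ for some $i$. A number lies in at most $C\log n$ of the $I_r$, so at most $Cn^3\log n$ blocks are active. They do not depend on the coins.

Let $h$ lie in an inactive block. The points then form clusters of diameter less than $h/n^2$, more than $4Th$ apart. The total variation of $M$ is at most $Cm\le Cn$. So collapsing each cluster to one point changes $D_{nh}$ by at most $C/n$, and makes it equal to $\|M\|$. Furthermore,

$$0\le2-J_{nh}=2\int\min(f_{nh},f)\le2\sum_i\int\min\Big(\frac{K_h(y-z_i)}n,f(y)\Big)dy\le\frac Cn,$$

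as is seen by splitting each integral at $|y-z_i|=2^r/n^2$. Thus $|F_h-F_h'|\le C/n$ on all inactive blocks.

For $G\in\{K,M\}$, the bounds on the variation and support give $\|G_h-G_{h'}\|\le Cn^2|\log(h/h')|$. An active block can therefore be replaced by a grid of $n^3$ points, at a cost of $C/n$. At a grid point, $F_h-F_h'$ is a centered function of the coins with differences at most $8/n$. It exceeds $\tau/4$ in absolute value with probability at most $2e^{-n\tau^2/512}$. Take $\tau=C\sqrt{\log n/n}$ with $C$ large, and sum over the grid points. $\square$

## Section 3: THE ERROR CURVE

**The main results.** For $k\ge1$, let $\mathcal T_k$ be the class of densities for which the line can be cut at $k$ points so that, on each remaining open interval, $f$ is twice continuously differentiable and $f''$ is monotone. Nothing is assumed at the cuts or at infinity. Let $\mathcal U_k$ consist of the unimodal members of $\mathcal T_k$.

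**Theorem E1.** *There is a constant $C_0$, depending on $K$ only, with the following property. Let $n\ge2$, and assume that*

$$\epsilon\stackrel{\rm def}=C_0\left(\frac1{m^{1/3}}+\frac k{\sqrt m}+\frac{\sqrt k\,2^{m/4}\log n}{n^{1/10}}\right)<1.$$

*Then, for every $f\in\mathcal U_k$, with probability at least $1-n^{-2}$,*

$$(1-\epsilon)J_{nh}\le D_{nh}\le(1+\epsilon)J_{nh}\quad\text{for all }h>0,$$

*and consequently $J_{nH}\le\frac{1+\epsilon}{1-\epsilon}\inf_hJ_{nh}$.*

Choosing $m$ first and then $n$ gives the statement in the abstract. The intervals $[D_{nh}/(1+\epsilon),D_{nh}/(1-\epsilon)]$ form a confidence band for the actual error. The band is valid at every data-based smoothing factor, however it was chosen.

Let $\mathcal F$ be the class of densities with $f'$ absolutely continuous, $\|f''\|<\infty$, and $\sum_j(\int_j^{j+1}f)^{1/2}<\infty$. This tail condition follows from either of the conditions $\mathcal V$ and $\mathcal W$ of Devroye (1989).

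**Theorem E2.** *Let $m=m_n\to\infty$, with $m_n\le\frac1{10}\log_2n$ for large $n$. The following hold almost surely.*

A. *If $f\in\bigcup_k\mathcal T_k$, then $\sup_h|D_{nh}/J_{nh}-1|\to0$.*

B. *If $f\in\mathcal F\cup\bigcup_k\mathcal T_k$, then $J_{nH}/\inf_hJ_{nh}\to1$ and $D_{nH}/J_{nH}\to1$.*

C. *For every density, $\sup_h|D_{nh}-J_{nh}|\to0$ and $J_{nH}\to0$.*

EXAMPLE 1. The union of the $\mathcal T_k$ contains every density given, on finitely many intervals, by formulas built from arithmetic operations, exponentials and logarithms. Indeed, such functions are definable in an o-minimal structure (Wilkie, 1996), and so are piecewise $C^2$ with piecewise monotone second derivative (van den Dries, 1998). This covers the beta, gamma, Weibull, Pareto, Student, normal and lognormal families, their finite mixtures, and peaks or tails like $1/(x\log^2x)$.

EXAMPLE 2. The class $\mathcal U_1$ contains all mixtures of exponential densities. On this class, no estimate of any kind is uniformly much better than $f_{nh}$. To see this, mix with equal weights $r$ exponentials with means $B^{2j+\xi_j}$, $1\le j\le r$, where the $\xi_j$ are fair bits, in the manner of Devroye (1983). As $B\to\infty$, the components become mutually singular. At least $r-n$ of them contribute no observation, and each of these costs at least $(1-o(1))/r$ in expected error. So the minimax error is at least 1, whereas $J_{nh}\le2$. Theorem E1 thus cannot be obtained from a better second estimate and the triangle inequality.

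**Reduction to the bias.** Let $f\in\mathcal T_k$. With at most three more cuts per interval, we obtain $q\le4k+3$ *knots*, between which $f$ and $f''$ are both monotone and of constant sign. Monotonicity and signs are meant in the weak sense. Let $d(x)$ be the distance from $x$ to the nearest knot.

Call an integrable $\phi$ *$r$-regular* if it is monotone and of constant sign on each component of $\{d>r\}$. Take $h=1$. Then $f$ is 0-regular. Since $b=N*f''$ on $\{d>1\}$, the function $b$ is 1-regular, and $K_{1/m}*b$ is 2-regular.

**Lemma E1.** *For $f\in\mathcal T_k$, $n\ge T$ and all $h$,*

$$|\mathbf ED_{nh}-\mathbf EJ_{nh}|\le\ell_h+Cm^{-1/3}\mathbf EJ_{nh}+C\sqrt{kT/n}\,\log n.$$

PROOF. Take $h=1$, and let $\phi$ be 1-regular. If $d(x)>s>1$, then $(s-1)|\phi(x)|$ is at most the integral of $|\phi|$ over the component of $\{d>1\}$ containing $x$. So the variations of $\phi$ on the components of $\{d>s\}$ sum to at most $\|\phi\|/(s-1)$. For $|y|\le T$ and $s\ge mT$, it follows that

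$$\int_{d>s}|\phi(x-y)-\phi(x)|\,dx\le\frac{T\|\phi\|}{s-T-1}\le\frac{2T\|\phi\|}s. \tag{3}$$

Use Theorem D1 with $A=\{d\le mT\}$. Since $T\le n$, we have $|A|\le2qmT\le CkT\log n$. By (3) with $\phi=b$, $\int_{A^c}|S*b-b|\le2\|b\|/m$.

By (3) with $\phi=f$, $\int_{d>s}\omega\le6T/s$. The shell $\{s<d\le2s\}$ has measure at most $2qs$, so the integral of $\sqrt\omega$ over it is at most $\sqrt{12qT}$. Apply this for $s=2^jmT$ with $0\le j<\lceil\log_2n\rceil$. Beyond these shells, $\omega$ has integral at most $1/n$. $\square$

**Cancellation between the teeth.** Let $\nu$ be the uniform distribution on $\Theta$, so that $S=\nu*K_{1/m}$. We bound the losses due to the two factors separately.

**Lemma E2.** *If $\phi$ is 2-regular with respect to $q$ knots, then*

$$\|\nu*\phi\|\ge\Big(1-C\,\frac{q^2+\log m}m\Big)\|\phi\|.$$

PROOF. Call a tooth $t$ *good* if no distance between two knots lies in $[|t|/4,4|t|]$. At most $5q^2$ teeth are not good. For good $t$, define the zone

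$$B_t=t+\{d\le|t|/m\}.$$

The zones are disjoint. Indeed, if $s\ne t$ and $|s|\le|t|$, then $|t|/2\le|t-s|\le2|t|$. A common point of $B_s$ and $B_t$ would give two knots whose distance is within $2|t|/m\le|t|/4$ of $|t-s|$, so $t$ would not be good.

Let $B$ be the union of the zones. For good $s$, let $\phi_s$ be the restriction of $\phi$ to

$$\{y:d(y)\le|s|/m\}\ \cup\ \{y:d(y)\ge4|s|,\ y+s\notin B\}.$$

For the other teeth, put $\phi_s=0$.

The functions $\phi_s(x-s)$ never have opposite signs. If $x\in B_t$, only $s=t$ can contribute. If $x\notin B$ and $s$ contributes, then $d(x-s)\ge4|s|$, so $x-s$ lies in the component of $\{d>2\}$ that contains $x$. Therefore

$$m\|\nu*\phi\|\ge m\|\phi\|-2\sum_s\|\phi-\phi_s\|. \tag{4}$$

Three kinds of mass make up the last sum. The teeth that are not good contribute at most $5q^2\|\phi\|$. The sets $\{|s|/m<d<4|s|\}$ contribute at most $C\|\phi\|\log m$, because each point lies in at most $C\log m$ of them.

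There remain the points $y$ with $d(y)\ge4|s|$ and $y+s\in B_t$ for some good $t$. For such a point, some knot $z$ satisfies $|y-z-(t-s)|\le|t|/8$. Hence $4|s|\le9|t|/8+|s|$, which forces $|s|\le|t|/4$. So $5|t|/8\le|y-z|\le11|t|/8$. As $t$ is good, $3|t|/8\le d(y)\le11|t|/8$. Thus $|\phi|$ is monotone within distance $|t|/8$ of $y$, and

$$|\phi(y)|\le\frac{8a_t}{|t|},\qquad\text{where } a_t=\int_{|t|/4\le d\le2|t|}|\phi|.$$

Since $|B_t|\le2q|t|/m$, the pair $(s,t)$ contributes at most $16qa_t/m$. Finally, $\sum_ta_t\le8\|\phi\|$, so all pairs together contribute at most $128q\|\phi\|$. Insert the three bounds in (4). $\square$

**Cancellation within a tooth.** This is the only step that uses unimodality.

**Lemma E3.** *Let $f\in\mathcal T_k$. The inequality*

$$\|b_h\|-\|K_{h/m}*b_h\|\le Ckm^{-1/2}\|b_h\|$$

*holds for all $h$ if $f$ is unimodal. In general it holds for $h\le h_0$, where $h_0>0$ depends on $f$ but not on $m$.*

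PROOF. Rescale to $h=1$, and put $\beta=\|b\|$ and $\delta=m^{-1/2}$. The left side is $\int\kappa$, where

$$\kappa=K_{1/m}*|b|-|K_{1/m}*b|=2\min(K_{1/m}*b^+,\,K_{1/m}*b^-). \tag{5}$$

Also,

$$\kappa(x)\le2\int K_{1/m}(y)\,|b(x-y)-b(x)|\,dy. \tag{6}$$

As $\kappa$ vanishes on $\{d>2\}$, it suffices to show that $\int_{z-2}^{z+2}\kappa\le C\beta\delta$ for each knot $z$.

Lemma D2 provides $a$ with $\int_{z-5}^{z+5}|f-a|\le C\beta$. On $[z-5,z+5]$, the density is monotone on each side of some point $w$. In the unimodal case, $w$ is the mode. In the general case, $w=z$ if $h_0$ is small.

Put $I=[z-3,z+3]$, and write $b=K*(f-a)-(f-a)$. On $I$, the first term is bounded by $C\beta$ and has variation at most $C\beta$. By monotonicity, $|f(x)-a|\le C\beta/\delta$ when $x\in I$ and $|x-w|\ge\delta$. So $b$ has variation at most $C\beta/\delta$ on each component of that set. By (6), the part of our integral with $|x-w|>2\delta$ is at most $C\beta/(m\delta)=C\beta\delta$.

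For the remaining part, it is enough that $f-a\ge-C\beta$ a.e. on $I$, or that $f-a\le C\beta$ a.e. on $I$. In either case (5) gives $\kappa\le C\beta$ on $[z-2,z+2]$. Choose $x_1\in[z-5,z-4]$ and $x_2\in[z+4,z+5]$ with $|f(x_i)-a|\le C\beta$.

If $f$ is unimodal, then $f\ge\min_if(x_i)$ on $I$, as required. In the general case, consider the one-sided limits $f(z\pm)\in[0,\infty]$. If they are equal, then $f$ or $-f$ is unimodal on $[z-5,z+5]$, and the same argument applies. If they differ, then for $h_0$ small,

$$f\ge\min_if(x_i)-|f(x_1)-f(x_2)|\quad\text{a.e. on }I.$$

To see this, return to the original scale, which does not affect the inequality. As $h\to0$, both the essential infimum of $f$ on the window and $\min_if(x_i)$ tend to the smaller limit, while $|f(x_1)-f(x_2)|$ stays away from zero. So again $f-a\ge-C\beta$ on $I$. $\square$

**Proof of Theorem E1.** If $C_0$ is large, then $\epsilon<1$ implies $k\le\sqrt m$ and $T\le n$. Apply Lemma E3, and then Lemma E2 to $\phi=K_{1/m}*b$. This gives

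$$\ell_h\le C\Big(\frac k{\sqrt m}+\frac{k^2+\log m}m\Big)\|b_h\|\le\frac{Ck}{\sqrt m}\,\mathbf EJ_{nh}.$$

Combine this with Lemmas E1 and D4, and use $\mathbf EJ_{nh}\ge cn^{-2/5}$ from Lemma D3. For $C_0$ large, with probability at least $1-n^{-2}$, we get $|D_{nh}-J_{nh}|\le\frac\epsilon2\mathbf EJ_{nh}$ and $J_{nh}\ge\frac12\mathbf EJ_{nh}$ for all $h$. On this event, $(1-\epsilon)J_{nH}\le D_{nH}\le D_{nh}\le(1+\epsilon)J_{nh}$ for all $h$ as well. $\square$

**Proof of Theorem E2.** For large $n$, $T\le16n^{1/20}$. By Lemmas D3 and D4 and the Borel–Cantelli lemma, the deviations of $J_{nh}$ and $D_{nh}$ from their means are almost surely $o(\mathbf EJ_{nh})$, uniformly in $h$. So we need only compare the means.

*Part A.* By Lemmas E1, E2 and D3, it suffices that $\|K_{h/m}*b_h\|\ge(1-o(1))\|b_h\|$ uniformly in $h$. Lemma E3 covers $h\le h_0$.

For $h>h_0$, Lemma D2 bounds $\|b_h\|$ away from zero. Moreover, $K_{h/m}*b_h$ is within $C/m$ in $L_1$ of $f*K_h-f*K_{h/m}$. If $h\le\sqrt m$, the latter function is uniformly within $o(1)$ of $b_h$. If $h>\sqrt m$, the interval $|x|\le hm^{-1/4}$ has mass $1-o(1)$ under $f*K_{h/m}$ and at most $Cm^{-1/4}$ under $f*K_h$. The norm of the difference is then $2-o(1)$, while $\|b_h\|\le2$.

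*Part B.* In view of A, let $f\in\mathcal F$. Consider first $h\le n^{-1/15}$, where $Th\to0$. All estimates are uniform over this range. From $b_h=h^2N_h*f''$, we get

$$\|b_h\|\sim h^2\|N\|\,\|f''\|,\qquad \ell_h\le\|S_h*b_h-b_h\|\le h^2\|N\|\,\|S_h*f''-f''\|=o(\|b_h\|).$$

Next, $\int\omega_h\to0$ and $\int_j^{j+1}\omega_h\le6\int_{j-1}^{j+2}f$. The Cauchy–Schwarz inequality on each unit interval and dominated convergence give $\int\sqrt{\omega_h}\to0$. As $f$ is bounded, Lemma D3 shows that $\mathbf EJ_{nh}$ is at least a constant times $\min(1,(nh)^{-1/2})$. Theorem D1 with $A=\emptyset$ now yields $\mathbf ED_{nh}/\mathbf EJ_{nh}\to1$.

For $h>n^{-1/15}$, put $\theta=n^{-1/14}$. Then $\theta T\to0$ and $\theta/h\to0$, so for large $n$,

$$\min(\mathbf ED_{nh},\mathbf EJ_{nh})\ge\|S_h*b_h\|\ge|\hat S(\theta)|\,(1-\hat K(\theta))\,|\hat f(\theta/h)|\ge cn^{-1/7}.$$

At $h=n^{-1/5}$, on the other hand, the tail condition gives

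$$\mathbf EJ_{nh}\le\|b_h\|+\frac1{\sqrt{nh}}\int\sqrt{f*(K^2)_h}=O(n^{-2/5}).$$

Both minimizations are therefore eventually confined to $h\le n^{-1/15}$, and B follows.

*Part C.* Choose a density within $\eta$ of $f$ in $L_1$ that is a step function with finitely many steps. Couple the two samples so that corresponding observations differ with probability at most $\eta/2$. The change of density then alters $\mathbf ED_{nh}$ and $\mathbf EJ_{nh}$ by at most $2\eta$, for all $h$. The proof of A applies to the step density, and $\eta$ is arbitrary. So $\sup_h|\mathbf ED_{nh}-\mathbf EJ_{nh}|\to0$. Finally, $\inf_hJ_{nh}\to0$ almost surely for every density (Devroye and Györfi, 1985), whence $J_{nH}\to0$. $\square$

## Section 4: LIMITS OF THE METHOD

One might hope that a better kernel would give Theorem E1 for densities with a bounded number of convex or concave pieces. Let $\mathcal C$ be the class of densities that vanish off $[-1,1]$ and are concave and infinitely differentiable on $(-1,1)$. They are unimodal, and $f'$ has three monotone pieces.

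**Theorem L1.** *There is $\epsilon_0>0$, depending on $K$ only, such that for every bounded compactly supported $L$ with $\int L=1$,*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal C}\ \sup_{h>0}\left|\frac{\mathbf ED_{nh}}{\mathbf EJ_{nh}}-1\right|\ge\epsilon_0.$$

Since $D_{nh}$ and $J_{nh}$ are bounded and $\mathbf EJ_{nh}\ge cn^{-2/5}$, this also rules out the band of Theorem E1 on $\mathcal C$ for $\epsilon<\epsilon_0$.

PROOF. Suppose that the double supremum is at most $\epsilon\le1/2$ along a subsequence, and work along it. Put $M=K-L$, $\sigma_G^2=\int G^2$, and $f_0(x)=\frac34(1-x^2)^+$. Let $\xi$ be standard normal.

We use densities in $\mathcal C$ that tend uniformly to $f_0$, with $h\to0$ and $nh\to\infty$. Let $G\in\{K,M\}$ and $|x|<1$. After centering and multiplication by $\sqrt{nh}$, the average $n^{-1}\sum_iG_h(x-X_i)$ tends in law to $\sigma_G\sqrt{f_0(x)}\,\xi$. Its second moment is bounded in $x$ and $n$. So the expectations $\mathbf E|a+\cdot|$ converge uniformly in $a$, and the approximation can be integrated over $x$.

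With $f=f_0$ and $h=n^{-1/2}$, the biases are negligible, and $\mathbf ED_{nh}/\mathbf EJ_{nh}\to\sigma_M/\sigma_K$. Hence

$$\sigma_K/2\le\sigma_M\le3\sigma_K/2. \tag{7}$$

From now on, $h=n^{-1/5}$. For $f_0$ we have $\mathbf EJ_{nh}=O(h^2)$. This forces $\int xM(x)\,dx=0$, since otherwise $\|f_0*M_h\|$ would be of order $h$. Thus $M=R''$ for a continuous compactly supported $R$.

Fix $t>0$ and $\theta\in\{0,1\}$. Let $f$ be proportional on $[-1,1]$ to

$$f_0(x)+\tfrac32\theta\,(h/t)^2\big(\cos(tx/h)-\cos(t/h)\big).$$

This function vanishes at $\pm1$ and has second derivative $-\frac32(1+\theta\cos(tx/h))\le0$. So $f\in\mathcal C$, and the normalizing factor tends to 1. As a distribution on the line, $f''$ also has atoms of mass $\frac32+o(1)$ at $\pm1$.

The means of $f_{nh}-g_{nh}$ and $f_{nh}-f$ are $h^2R_h*f''$ and $h^2N_h*f''$. The atoms affect only a set of measure $O(h)$, on which all other contributions integrate to $O(h^3)$. Elsewhere, we use the normal approximation and average over the fast oscillation. This gives

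$$n^{2/5}\mathbf ED_{nh}\to3\|R\|+\Phi\big(\hat R(0),\theta|\hat R(t)|,\sigma_M\big),$$

$$n^{2/5}\mathbf EJ_{nh}\to3\|N\|+\Phi\big(\hat N(0),\theta\hat N(t),\sigma_K\big),$$

where, with $U$ uniform on $[0,2\pi]$ and independent of $\xi$,

$$\Phi(a,r,\sigma)=\int_{-1}^1\mathbf E\Big|\tfrac32(a+r\cos U)+\sigma\sqrt{f_0(x)}\,\xi\Big|\,dx.$$

The second limit is at most $C$ for all $t$, so the two limits differ by at most $C\epsilon$.

Now compare $\theta=1$ with $\theta=0$. The second derivative of $a\mapsto\mathbf E|a+s\xi|$ is $\sqrt{2/\pi}\,s^{-1}e^{-a^2/2s^2}$, and $\mathbf E\cos U=0$. By Taylor's formula, (7), and $\int_{-1}^1f_0^{-1/2}<\infty$, the first limit increases by at most $C|\hat R(t)|^2$. The second increases by at least $c\hat N(t)^2$, as is seen by keeping $|x|\le1/2$ and using $0<\hat N(t)\le\hat N(0)$. Multiplying by $t^4$, we obtain

$$|\hat M(t)|^2\ge c\,(1-\hat K(t))^2-C\epsilon t^4\qquad\text{for all }t>0.$$

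Integrate over $[0,t_0]$. The left side gives at most $C$, by (7) and Plancherel's theorem. Since $\hat K(t)\to0$, we can choose $t_0$, depending on $K$ only, so that the first term on the right exceeds this bound by 1. Then $C\epsilon t_0^5\ge1$. $\square$

**Remarks and further work.** Unimodality cannot be dropped from Theorem E1 either. Fix $m$, take $h=n^{-1/5}$ and $\eta=h^{3/2}$, and add $p=\frac12(I_{(0,\eta)}-I_{(-\eta,0)})$ to $f_0$. For large $n$ the result is in $\mathcal T_5$. We have $\|p\|=\eta$, while $\|p*G_h\|=o(\eta)$ for every integrable $G$. So $\mathbf EJ_{nh}\sim\eta$ and $\mathbf ED_{nh}=o(\eta)$.

With $m$ close to $\frac1{10}\log_2n$, Theorem E1 gives relative error $O((\log n)^{-1/3})$ uniformly on $\mathcal U_k$. We do not know the best possible rate. Nor do we know how to treat kernels $K$ with negative values, or higher dimensions, where the knots would become surfaces.

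## Section 5: REFERENCES

Y. Baraud, H. Halconruy, and G. Maillard, "Robust density estimation with the $\mathbb L_1$-loss. Applications to the estimation of a density on the line satisfying a shape constraint," arXiv:2205.10524, 2022.

A. Berlinet and L. Devroye, "A comparison of kernel density estimates," *Publications de l'Institut de Statistique de l'Université de Paris*, vol. 38, pp. 3–59, 1994.

L. Devroye, "On arbitrarily slow rates of global convergence in density estimation," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 62, pp. 475–483, 1983.

L. Devroye, "The double kernel method in density estimation," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 25, pp. 533–580, 1989.

L. Devroye, "Universal smoothing factor selection in density estimation: theory and practice," *Test*, vol. 6, pp. 223–320, 1997.

L. Devroye and L. Györfi, *Nonparametric Density Estimation: The L1 View*, John Wiley, New York, 1985.

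L. Devroye and G. Lugosi, "A universally acceptable smoothing factor for kernel density estimates," *Annals of Statistics*, vol. 24, pp. 2499–2512, 1996.

L. Devroye and G. Lugosi, "Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes," *Annals of Statistics*, vol. 25, pp. 2626–2637, 1997.

L. Devroye and C. S. Penrod, "Distribution-free lower bounds in density estimation," *Annals of Statistics*, vol. 12, pp. 1250–1262, 1984.

L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

P. Hall and M. P. Wand, "Minimizing $L_1$ distance in nonparametric density estimation," *Journal of Multivariate Analysis*, vol. 26, pp. 59–88, 1988.

R. Hore and R. F. Barber, "Distribution-free certificate of similarity between distributions with blurred total variation distance," arXiv:2602.05862, 2026.

M. C. Jones, "On some kernel density estimation bandwidth selectors related to the double kernel method," *Sankhyā Series A*, vol. 60, pp. 249–264, 1998.

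C. McDiarmid, "On the method of bounded differences," in: *Surveys in Combinatorics 1989*, pp. 148–188, Cambridge University Press, 1989.

H. S. Shapiro, "A Tauberian theorem related to approximation theory," *Acta Mathematica*, vol. 120, pp. 279–292, 1968.

W. Stuetzle and Y. Mittal, "Some comments on the asymptotic behavior of robust smoothers," in: *Smoothing Techniques for Curve Estimation*, pp. 191–195, Lecture Notes in Mathematics 757, Springer-Verlag, 1979.

V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and its Applications*, vol. 16, pp. 264–280, 1971.

A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society*, vol. 9, pp. 1051–1094, 1996.
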